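# The Query Complexity of MAP Estimation from Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models and plug-and-play methods access a prior through its denoisers, and are often asked for a maximum a posteriori (MAP) estimate. Convergence guarantees for this task have recently been proved for log-concave priors, but its complexity has remained open. We prove lower bounds for randomized algorithms that may use every input and every noise level, together with upper bounds that match them up to logarithms. There is a sharp threshold. One denoiser call finds a point within $d$ nats of the posterior mode in $\mathbb R^d$, while reaching $(1-\theta)d$ nats can require $\Omega(d)$ calls for any fixed $\theta>0$, even with exponentially accurate denoisers. Below the threshold, smooth priors with condition number $\kappa$ cost $\widetilde\Theta(\min\{\sqrt\kappa,d\})$ calls, the same as with gradients. For Lipschitz priors, denoisers can be polynomially faster than gradients, and we determine the optimal number of rounds of local calls in every regime. As a consequence, sampling from a diffusion model at any fixed temperature below one can require $\Omega(d)$ calls, even for strongly log-concave data.

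## 1 Introduction

Many priors used in imaging and generative modeling are available only as denoisers. A network receives a noisy point and a noise level, and approximates the conditional mean of the clean point. Plug-and-play methods substitute this map for the proximal operator of the negative log-prior (Venkatakrishnan et al., 2013). That operator returns a conditional mode, so the substitution does not directly give a MAP estimate.

Recent algorithms close this gap by lowering the noise level as they run (Pesme et al., 2025). There is reason to hope that they can outperform gradient methods. A denoiser at small noise gives a gradient, while a denoiser at large noise averages over the whole space. For a Gaussian prior, one call returns the MAP estimate exactly. The quadratic functions behind the classical lower bounds for smooth optimization are therefore trivial in this model.

To our knowledge, no lower bound was known for MAP estimation from the denoisers of a log-concave prior. We study two questions:

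*How many denoiser calls does a MAP estimate cost? When does access to all noise levels help?*

**Contribution.** We prove a lower bound that holds as soon as the target accuracy is a constant factor better than the worst-case accuracy of the posterior mean. It rests on a construction in which high noise hides the mode and low noise reveals only a bounded number of hidden parameters per call, in expectation. We match the bound by combining standard convex solvers with an annealed noise level. The match holds in all regimes when nearby calls count as one round. For individual calls it holds outside one window, where the remaining gap is at most $d^{1/6}$, up to logarithms. We also extend the lower bound to exact sampling oracles and to low-temperature sampling.

## 2 Related Work

**MAP estimation with denoisers.** Pesme et al. (2025) prove an $\widetilde O(1/k)$ rate after $k$ calls for log-concave priors whose log-density has bounded third derivative. Vert et al. (2026), Lagier et al. (2026) and Hurault (2026) develop annealed methods for inverse problems. These works study particular algorithms. Our lower bound applies to all algorithms, and our upper bound allows nonsmooth priors.

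**Smoothing and oracle complexity.** Duchi et al. (2012) combine randomized smoothing with acceleration. Bubeck et al. (2019) obtain parallel depth $\widetilde O(d^{1/3}\varepsilon^{-2/3})$, with a lower bound that is tight up to depth about $\sqrt d$. Carmon et al. (2020) accelerate optimization over small balls. Our construction borrows shifted maxima from Nemirovski (1994), a masking function from Bubeck et al. (2019), hidden coordinates from Garg et al. (2021), and local smoothing from Guzmán and Nemirovski (2015). Their oracles inspect the function at finitely many points or in small neighborhoods. We must also hide information from integrals against Gaussians of arbitrary center and width.

**Complexity of diffusion sampling.** Log-concave targets can be sampled with $\widetilde O(\sqrt d)$ score evaluations (Chen et al., 2026; Becker et al., 2026). Gupta et al. (2024) prove cryptographic hardness of posterior sampling for general priors. Ma et al. (2019) show that sampling can be easier than optimization for nonconvex potentials. Our hard instances are log-concave, and our bounds need no computational assumption.

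## 3 Problem Formulation and Preliminaries

Let $p\propto e^{-f}$ be a prior on $\mathbb R^d$. Given an observation $y$ with Gaussian noise of variance $\tau$, the MAP estimate minimizes
$$F(w)=f(w)+\frac{\|w-y\|^2}{2\tau}.$$
A point $\hat w$ is an **$\varepsilon$-MAP estimate** if $F(\hat w)\le F^*+\varepsilon$, where $F^*=\min F$. Its posterior density is then at least $e^{-\varepsilon}$ times the maximum.

For $z\in\mathbb R^d$ and $\sigma>0$, the **denoiser** $D_\sigma(z)$ is the mean of
$$\mu_{z,\sigma}(dw)\propto\exp\Big(-f(w)-\frac{\|w-z\|^2}{2\sigma^2}\Big)dw.$$
Algorithms may be randomized and may use unlimited computation. We count their worst-case cost in two ways.

- A **call** evaluates the denoiser at one pair $(z,\sigma)$.
- A **round** fixes a pair $(z^0,\sigma)$ and makes finitely many adaptive calls at noise level $\sigma$, with $\|z-z^0\|_\infty\le\sigma$.

A single call is a round, so lower bounds on rounds also apply to calls.

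**Roadmap.** Section 3.1 relates denoisers to smoothing. Sections 4.2 and 4.3 give the lower and upper bounds, and Sections 4.4 and 4.5 give the extensions. All proofs are in the appendix.

### 3.1 Preliminaries: Denoisers are gradients of a smoothed potential

Define $g_\sigma(z)=-\log\mathbb E\,e^{-f(z+\sigma Z)}$, where $Z\sim\mathcal N(0,I)$.

**Proposition 3.1 (Smoothed potential).** Let $f$ be convex, $G$-Lipschitz and $L$-smooth, where $L=\infty$ is allowed. For $X\sim\mu_{z,\sigma}$:

1. $\nabla g_\sigma(z)=(z-D_\sigma(z))/\sigma^2=\mathbb E\nabla f(X)$.
2. $0\preceq\nabla^2g_\sigma\preceq\min\{L,\sigma^{-2},G/\sigma\}\,I$.
3. $-G^2\sigma^2/2\le g_\sigma-f\le G\sigma\sqrt d$.

These are standard consequences of Tweedie's formulas and convexity. Our upper bound controls the Hessian through the posterior covariance and decreases the noise geometrically. Yi et al. (2026) use the same two devices for sampling-based optimization.

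## 4 Main results

### 4.1 Assumptions

**Assumption 4.1 (Log-concave prior).** The function $f$ is convex, $G$-Lipschitz and $L$-smooth, with $L\le\infty$, and $e^{-f}$ is integrable.

**Assumption 4.2 (Uniform accuracy).** A call returns a vector $s(z,\sigma)$, where $s$ is a fixed function such that, for some $\delta\in(0,1]$,
$$\|s(z,\sigma)-\nabla g_\sigma(z)\|\le\delta\min\{G,1/\sigma\}\qquad\text{for all }z,\sigma.$$

Equivalently, the denoiser has error at most $\delta\min\{G\sigma^2,\sigma\}$. Accuracy holds at every input, so our lower bound does not rely on a model that is unreliable away from the data.

Put
$$\rho=G\sqrt{\tau/\varepsilon},\qquad\kappa=\tau L,\qquad\ell=\log(5d/\delta),$$
and assume $\rho,\kappa\ge1$. The complexity is governed by
$$Q=\min\Big\{\rho^2,\ d^{1/3}\rho^{2/3},\ \rho\sqrt{d/\varepsilon},\ \sqrt\kappa,\ d\Big\}.$$
Let $Q_1$ be the same minimum with its second term replaced by $d^{1/4}\rho$.

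### 4.2 Mean and Mode: A Threshold at $\varepsilon=d$

The posterior mean already gives a coarse MAP estimate. The exact version of the next statement is due to Fradelizi (1997).

**Proposition 4.3 (One call).** The point $\hat w=y-\tau s(y,\sqrt\tau)$ satisfies $F(\hat w)-F^*\le d+3\delta\tau G^2$.

Our main theorem shows that any constant-factor improvement is expensive.

**Theorem 4.4 (Lower bound).** For every $\theta\in(0,1)$ there is $c>0$ with the following property. Let $\varepsilon\le(1-\theta)d$ and $\ell\le cd$. Suppose an algorithm uses at most $T$ rounds and returns an $\varepsilon$-MAP estimate with probability at least $1/2$ whenever Assumptions 4.1 and 4.2 hold. Then $T\ge cK-1$, where
$$K=\min\Big\{\rho^2,\ (d/\ell)^{1/3}\min\{\rho,\sqrt\kappa\}^{2/3},\ \rho\sqrt{d/\varepsilon},\ \sqrt\kappa,\ d\Big\}\ \ge\ \frac{Q}{\ell^{1/3}}.$$

In particular, if $\rho^2,\kappa\ge d^3$, then $\Omega(d)$ calls are needed even at accuracy $\delta=e^{-\Omega(d)}$.

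**Discussion.** We split a point as $w=(x,u)$. A hard function of $x$ is visible only where $\|u\|$ is small. This region has high density but very little volume. If its advantage in log-density is below $(1-\theta)d$, volume wins, and every high-noise posterior gives it exponentially small mass. At low noise the posterior can enter the region, but then $x$ barely moves from the query. Only a few pieces of the hard function affect the answer.

### 4.3 Convergence with an Annealed Noise Level

Translating and rescaling gives $y=0$ and $\tau=1$, without changing $\varepsilon,\rho,\kappa$ or $\delta$. We use this normalization from now on.

> **Algorithm 1: Annealed MAP estimation**
>
> 1. Set $\varepsilon_1=\min\{d,G^2\}$. Set $w_0=0$ if $G^2\le d$, and $w_0=-s(0,1)$ otherwise.
> 2. For $j=1,2,\dots$, set $\varepsilon_j=2^{1-j}\varepsilon_1$ and $\sigma_j=\varepsilon_j/(4G\sqrt d)$.
> 3. Starting from $w_{j-1}$, find an $(\varepsilon_j/2)$-minimizer $w_j$ of $\Phi_j=g_{\sigma_j}+\|\cdot\|^2/2$, using the cheapest solver in Table 1.
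> 4. Return $w_j$ as soon as $\varepsilon_j\le\varepsilon$.

| Solver | Total cost, up to logarithms |
|---|---|
| Projected gradient with averaging | $\rho^2$ calls |
| Accelerated gradient | $\min\{\sqrt\kappa,\ \rho\sqrt{d/\varepsilon},\ d^{1/4}\rho\}$ calls |
| Center of gravity | $d$ calls |
| Ball acceleration | $d^{1/3}\rho^{2/3}$ rounds |

*Table 1: Solvers for Algorithm 1.*

**Theorem 4.5 (Upper bound).** There is a universal constant $C$ such that the following holds under Assumptions 4.1 and 4.2. If $\varepsilon\le d$ and $\delta\le(2d\rho)^{-C}$, Algorithm 1 returns an $\varepsilon$-MAP estimate. It can be run with $\widetilde O(Q_1)$ calls, or with $\widetilde O(Q)$ rounds of $\mathrm{poly}(d,\rho)$ calls each. Here $\widetilde O$ hides powers of $\log(2d\rho)$.

**Corollary 4.6 (Optimal complexity).** Fix $\theta\in(0,1)$. Let $\varepsilon\le(1-\theta)d$, let $\rho\le\mathrm{poly}(d)$, and let $\delta$ be a sufficiently small inverse polynomial in $d$. The optimal number $T$ of rounds satisfies $1+T=\widetilde\Theta(Q)$. The same holds for individual calls in each of the cases
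$$\rho\ge\sqrt\kappa,\qquad\varepsilon\ge\theta d,\qquad\rho\le d^{1/4},\qquad\rho\ge d.$$
In all cases, $Q_1\le d^{1/6}Q$.

The first case covers smooth priors whose Lipschitz constant is not a binding restriction. There, gradient methods are optimal among all denoiser algorithms. The second covers constant error per coordinate. For nonsmooth priors, denoisers then need $\widetilde\Theta(\min\{\rho,d\})$ calls, compared with the classical $\widetilde\Theta(\min\{\rho^2,d\})$ for subgradients.

### 4.4 Exact Sampling Oracles

In a **sampling round**, the algorithm chooses $z,\sigma$ and $t\in[0,1]$. It receives $N$ independent exact samples from the density proportional to
$$\exp\big(-tf(w)-\|w-z\|^2/(2\sigma^2)\big),$$
together with $f$ and $\nabla f$ at each sample. The case $t=1$ contains the restricted Gaussian oracle of Lee et al. (2021). The case $t=0$ contains randomized smoothing and all methods that evaluate isotropic Gaussian batches.

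**Theorem 4.7 (Sampling rounds).** Theorem 4.4 holds for sampling rounds, with $\ell=\log(5d^2N)$.

For $\varepsilon\le1$, $\kappa=\infty$ and polynomial $N$, the bound is $\widetilde\Omega(\min\{\rho^2,d^{1/3}\rho^{2/3},d\})$. Its middle term is the depth of Bubeck et al. (2019) at initial distance $\sqrt\varepsilon$. Thus methods using one isotropic Gaussian batch per round cannot improve that depth polynomially anywhere between $\sqrt d$ and $d$.

### 4.5 Implications for Diffusion Models

A common use of a model for $\pi$ is to sample the sharpened law $\pi_\beta\propto\pi^\beta$, with $\beta>1$. Multiplying the noisy scores by $\beta$ does not give the scores of this law (Du et al., 2023). Because the threshold in Theorem 4.4 is sharp, every method for correcting this has a cost.

**Corollary 4.8 (Low-temperature sampling).** For every $\beta>1$ there is $c>0$ such that the following holds when $\ell\le cd$. Let $\pi\propto e^{-F}$, where $F$ is $1$-strongly convex and $(1+\kappa)$-smooth. Suppose the denoisers of $\pi$ are available with error at most $\delta\min\{\sigma,\sqrt{\kappa d}\,\sigma^2\}$. Sampling $\pi_\beta$ within total variation $1/3$ requires, in the worst case, at least
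$$c\min\big\{\sqrt\kappa,\ (d\kappa/\ell)^{1/3},\ d\big\}-1$$
calls.

At $\kappa=d^3$ this is $\Omega(d)$. For comparison, at $\beta=1$ Becker et al. (2026) reach inverse-polynomial Wasserstein error with $\widetilde O(\sqrt d)$ exact score evaluations, with only polylogarithmic dependence on $\kappa$.

## 5 Conclusion and Future Work

Denoisers locate the mode of a log-concave posterior to within $d$ nats in one call. Below that threshold, the optimal number of rounds is $Q$ up to logarithms. Our bounds leave a gap for individual calls in part of the range $d^{1/4}<\rho<d$. They also do not cover denoisers with anisotropic noise or infinite precision.

# Appendix

## A Notation and Basic Identities

We keep $y=0$ and $\tau=1$, so $\rho=G/\sqrt\varepsilon$ and $\kappa=L$. Unmarked norms are Euclidean. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $\theta$.

We use two standard consequences of strong log-concavity (Bakry et al., 2014). If $X$ has density proportional to $e^{-V(w)-\|w-z\|^2/(2\sigma^2)}$ with $V$ convex, then for every unit vector $v$ and every $\lambda>0$,
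$$\operatorname{Var}\langle v,X\rangle\le\sigma^2,\qquad\mathbb P\big(|\langle v,X-\mathbb EX\rangle|\ge\lambda\big)\le2e^{-\lambda^2/(2\sigma^2)}.\tag{1}$$

**Proof of Proposition 3.1.** Differentiating either factor of the convolution gives part 1. A second differentiation gives
$$\nabla^2g_\sigma=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X)=\sigma^{-2}\operatorname{Cov}(\nabla f(X),X).$$
By (1) and Cauchy–Schwarz, this matrix lies between $0$ and $\min\{\sigma^{-2},G/\sigma\}I$.

If $L<\infty$, the function $z\mapsto L\|z\|^2/2-f(z+\sigma Z)$ is convex for each $Z$. The operation $\log\mathbb E\exp$ preserves convexity, so $\nabla^2g_\sigma\preceq LI$.

Jensen's inequality gives $g_\sigma(z)\le\mathbb Ef(z+\sigma Z)\le f(z)+G\sigma\sqrt d$. For a subgradient $v$ at $z$,
$$\mathbb Ee^{-f(z+\sigma Z)}\le e^{-f(z)}\,\mathbb Ee^{-\sigma\langle v,Z\rangle}\le e^{-f(z)+G^2\sigma^2/2}.$$
This proves part 3. ∎

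**Proof of Proposition 4.3.** Let $X\sim\mu_{0,1}$, let $m=\mathbb EX$, and let $w^*$ minimize $F$. Convexity and integration by parts give
$$F(m)-F^*\le\mathbb EF(X)-F^*\le\mathbb E\langle\nabla F(X),X-w^*\rangle=d.$$
We have $\|m\|\le G$ and $\|\hat w-m\|\le\delta G$. Since $F$ is $3G$-Lipschitz on the ball of radius $2G$ about the origin, the claim follows. ∎

## B Lower Bound Analysis

### B.1 The hard priors

If $L=\infty$, replace it by $\rho^2+d^2$, which leaves $K$ unchanged. Set
$$\xi=\frac\theta{10},\qquad q=\lceil2/\xi\rceil,\qquad\Delta=\frac{\varepsilon}{1-5\xi},\qquad\bar G=\min\{G,\sqrt{2\xi\Delta L}\}.$$
Let $k=\lfloor c_1K\rfloor$ for a small constant $c_1=c_1(\theta)$. We take the constant in Theorem 4.4 to satisfy $c\le\min\{c_1/4000,\xi^2/16\}$. We may then assume $k\ge10$, since otherwise the theorem is trivial. Define
$$a=\sqrt{\frac{2\xi\Delta}{k}},\quad\gamma=\frac\xi k,\quad G_x=\frac{2\Delta}a,\quad r_0=\frac{2\Delta}{\bar G},\quad r=(1+\xi)r_0,\quad\sigma_0=r\sqrt{\frac{12}{\xi d}}.$$

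For small enough $c_1$,
$$kq\le\xi d,\qquad G_x\le\frac{\bar G}2,\qquad4\sigma_0\sqrt\ell\le a\gamma,\qquad2\sigma_0^2G_x\le a\gamma,\qquad\frac{G_x}L\le a\gamma.\tag{2}$$
To check this, put $\bar\rho=\min\{\rho,\sqrt\kappa\}$. Then
$$\bar G\asymp\bar\rho\sqrt\varepsilon,\qquad G_x\asymp\sqrt{k\varepsilon},\qquad a\gamma\asymp\sqrt\varepsilon\,k^{-3/2},\qquad\sigma_0\asymp\frac{\sqrt{\varepsilon/d}}{\bar\rho}.$$
The five conditions therefore ask that $k$ be at most a small multiple of
$$d,\qquad\bar\rho^2,\qquad(d/\ell)^{1/3}\bar\rho^{2/3},\qquad\bar\rho\sqrt{d/\varepsilon},\qquad\sqrt\kappa,$$
respectively. Each of these is at least $K$, because $\kappa\ge1$ and $\varepsilon\le d$.

Write $w=(x,u)\in\mathbb R^{k\times q}\times\mathbb R^n$, with $n=d-kq\ge(1-\xi)d$. The assumption $\varepsilon\le(1-10\xi)d$ gives
$$(1+\xi)\Delta\le(1-4\xi)d\le(1-\xi)n.\tag{3}$$

For each $i\in[k]$, draw $j_i$ uniformly from $[q]$ and draw $b_i$ from the exponential distribution with mean $\xi$, all independently. Let $\mathcal S$ be the probability simplex in $\mathbb R^q$. For a matrix $v$ with rows $v_i$, define
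$$h_i(v)=-v_{i,j_i}-b_i,\qquad h(v)=\max_{i\in[k]}h_i(v),\qquad P(v)=\max_{i\in[k]}\operatorname{dist}_\infty(v_i,\mathcal S).$$
These functions are convex and $1$-Lipschitz in the sup norm. Also $h_i\le P$, since points of $\mathcal S$ have nonnegative entries.

For $I\subseteq[k]$, with the convention $\max\emptyset=-\infty$, put
$$\varphi_I(x,u)=\Delta\max\Big\{\max_{i\in I}h_i(x/a)+P(x/a),\ \ \frac{\|u\|}{r_0}-1+2P(x/a)\Big\},$$
and take its Moreau envelope
$$f_I(w)=\min_{w'}\Big\{\varphi_I(w')+\frac L2\|w'-w\|^2\Big\}.$$
The hard prior has potential $f=f_{[k]}$.

Each $\varphi_I$ is convex, even in $u$, $G_x$-Lipschitz in $x$, and $(\bar G/2)$-Lipschitz in $u$. Its envelope has the same properties and is $L$-smooth. Since $\bar G^2/(2L)\le\xi\Delta$,
$$\varphi_I-\xi\Delta\le f_I\le\varphi_I.\tag{4}$$
The second branch of $\varphi_I$ grows linearly in every direction. Hence every $f_I$ satisfies Assumption 4.1.

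The minimum defining $f_I(w)$ is attained at $w-\nabla f_I(w)/L$. By (2) and the choice of $\bar G$, this point lies in
$$\mathcal B(w)=\{(x',u'):\|x'-x\|\le a\gamma,\ \|u'-u\|\le\xi r_0\}.$$
Consequently,
$$\varphi_I=\varphi_{[k]}\text{ on }\mathcal B(w)\quad\Longrightarrow\quad f_I(w)=f(w).\tag{5}$$

### B.2 What one query reveals

For $z=(z_x,z_u)$, define
$$I(z,\sigma)=\begin{cases}\emptyset,&\sigma>\sigma_0,\\ \{i:h_i(z_x/a)\ge h(z_x/a)-4\gamma\},&\sigma\le\sigma_0.\end{cases}$$
Put $\eta=\delta^2/9$.

**Lemma B.1 (Hiding).** Fix $z,\sigma$ and $t\in[0,1]$, and let $I=I(z,\sigma)$. There is an open set $A$ on which $f_I=f$, with the following property. For both $J=I$ and $J=[k]$, the probability measure
$$\mu_J(dw)\propto e^{-tf_J(w)-\|w-z\|^2/(2\sigma^2)}\,dw$$
satisfies $\mu_J(A^c)\le\eta$.

*Proof.*

**Case 1: $\sigma>\sigma_0$.** Take $A=\{\|u\|>r\}$. If $w\in A$, every point of $\mathcal B(w)$ has $\|u'\|>r_0$. Since $h_i\le P$, the second branch dominates there. Thus $f=f_\emptyset$ on $A$, by (5).

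Fix $x$, and let $\psi(u)=\exp(-tf_J(x,u)-\|u\|^2/(2\sigma^2))$. This function is even. Given $x$, the probability of $\{\|u\|\le R\}$ is therefore proportional to
$$W(R)=\int_{\|u\|\le R}\psi(u)\cosh\big(\langle u,z_u\rangle/\sigma^2\big)\,du.$$
For $\|u\|\le r$,
$$\log\frac{\psi(u)}{\psi((1+\xi)u)}\le\frac{\xi r\bar G}2+\frac{3\xi r^2}{2\sigma^2}\le\xi(1-\xi)n+\frac{\xi^2n}4.$$
Here we used $r\bar G/2=(1+\xi)\Delta$, inequality (3), and $r^2/\sigma^2\le\xi d/12\le\xi n/6$.

Dilation by $1+\xi$ does not decrease the hyperbolic cosine, and its Jacobian is at least $e^{n(\xi-\xi^2/2)}$. Hence
$$W((1+\xi)r)\ge e^{\xi^2n/4}\,W(r).$$
This holds for every $x$ and every $z$. Since $n\ge d/2$ and $\ell\le\xi^2d/16$, we obtain $\mu_J(A^c)\le e^{-\xi^2n/4}\le e^{-2\ell}\le\eta$.

**Case 2: $\sigma\le\sigma_0$.** Take $A=\{\|x-z_x\|_\infty<a\gamma\}$. If $w\in A$ and $(x',u')\in\mathcal B(w)$, each $h_i(x'/a)$ differs from $h_i(z_x/a)$ by at most $2\gamma$. Every maximizing index at $x'/a$ therefore belongs to $I$. Thus $f=f_I$ on $A$, by (5).

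Apply Proposition 3.1(1) to $tf_J$. Under $\mu_J$, the mean of each coordinate of $x$ is within $\sigma^2G_x\le a\gamma/2$ of the corresponding coordinate of $z_x$. By (1) and (2),
$$\mu_J(A^c)\le2d\,e^{-(a\gamma)^2/(8\sigma^2)}\le2d\,e^{-2\ell}\le\eta.\qquad∎$$

**Lemma B.2 (An accurate oracle).** Let $s(z,\sigma)$ be the gradient at $z$ of the $\sigma$-smoothed potential of $f_I$, with $I=I(z,\sigma)$ held fixed. Then $s$ satisfies Assumption 4.2 for $f$.

*Proof.* Use Lemma B.1 with $t=1$. The measures $\mu_I$ and $\mu_{[k]}$ have the same conditional law on $A$, and $\nabla f_I=\nabla f$ there. Conditioning on $A$ changes each expected gradient by at most $2G\eta$. By Proposition 3.1(1), the error in $s$ is at most $4G\eta\le\delta G$.

By (1) and Cauchy–Schwarz, conditioning changes each mean by at most $\sigma\sqrt\eta/(1-\eta)\le\sigma\delta/2$ in every unit direction. The two means therefore differ by at most $\sigma\delta$. The error in $s$ is thus also at most $\delta/\sigma$. ∎

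### B.3 Proof for Theorem 4.4

Run an algorithm with $T\le k/2000$ rounds on the random prior, using the oracle of Lemma B.2. We fix its random seed and show that it succeeds with probability less than $0.35$.

**Step 1: The information in one round.** For a round with center $z^0$, let $J=\emptyset$ if $\sigma>\sigma_0$. Otherwise let
$$J=\{i:h_i(z_x^0/a)\ge h(z_x^0/a)-6\gamma\}.$$
In the second case $\sigma\le a\gamma$, so every call in the round has $I(z,\sigma)\subseteq J$. In both cases, all answers are determined by $J$ and the pairs $(j_i,b_i)_{i\in J}$. We say that these indices are *revealed*. Let $I_T$ be the set revealed during the whole run.

**Step 2: Few indices are revealed.** Condition on $j_1,\dots,j_k$. The history before a round consists of the earlier sets $J$ and the revealed values $b_i$. It determines the next center and noise level.

Given the revealed values, this history occurs exactly when each unrevealed $b_i$ exceeds a threshold determined by the history. Indeed, the only requirement is that $h_i$ was more than $6\gamma$ below the revealed maximum at each earlier low-noise center. The unrevealed $b_i$ are therefore conditionally independent shifted exponentials, with densities at most $1/\xi$.

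In the next round, at most one index is the strict maximizer at the center. Any other newly revealed index $i$ has $h_i$ within $6\gamma$ below the maximum of the other indices. Given the other offsets, this places $b_i$ in a fixed interval of length $6\gamma$. That event has probability at most $6\gamma/\xi=6/k$. Hence
$$\mathbb E|I_T|\le7T,\qquad\mathbb P(|I_T|>k/40)\le0.14.\tag{6}$$

**Step 3: One bad index spoils the output.** Let $x$ have entry $a$ at each position $(i,j_i)$ and zeros elsewhere, and let $u=0$. At this point $\varphi_{[k]}=-\Delta$, so
$$F^*\le-\Delta+ka^2/2=-(1-\xi)\Delta.$$
Call $i$ *bad* for an output $(\hat x,\hat u)$ if $h_i(\hat x/a)+P(\hat x/a)\ge-2\xi$. If some index is bad, (4) gives
$$F(\hat x,\hat u)-F^*\ge(1-4\xi)\Delta>\varepsilon.$$

Now fix the output. Choose a point of $\mathcal S$ nearest to row $i$ of $\hat x/a$ in the sup norm. At most $1/\xi\le q/2$ of its entries exceed $\xi$. With probability at least $1/2$, therefore,
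$$\hat x_{i,j_i}/a\le\xi+P(\hat x/a).$$
Independently, $b_i\le\xi$ with probability greater than $1/2$. Thus, for a fixed output, the indices are bad independently, each with probability at least $1/4$.

**Step 4: Compression.** We use a sample-compression argument (Littlestone and Warmuth, 1986). For a fixed set $I\subseteq[k]$, run the algorithm with the oracle constructed from only the indices in $I$. Its output $\hat w_I$ is independent of $(j_i,b_i)_{i\notin I}$. By Step 3, it has no bad index with probability at most $(3/4)^{k-|I|}$.

If $I=I_T$, this run coincides with the true run, by induction over the calls. At each low-noise call, $I$ contains the maximizing index and every index within $4\gamma$ of it. High-noise calls use no indices.

There are at most $(40e)^{k/40}$ sets of size at most $k/40$. Together with (6), a union bound gives
$$\mathbb P(\text{success})\le0.14+(40e)^{k/40}(3/4)^{39k/40}\le0.14+e^{-0.16k}<0.35.$$

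**Step 5: Conclusion.** Averaging over the seed shows that the algorithm succeeds with probability less than $1/2$ on some fixed prior. A correct algorithm therefore has $T>k/2000\ge c_1K/4000\ge cK$. Finally, $K\ge Q/\ell^{1/3}$, because $\ell\ge1$ and $(d\kappa)^{1/3}\ge\min\{d,\sqrt\kappa\}$. ∎

### B.4 Proof for Theorem 4.7

Use the same construction with $\delta=1/(dN)$. Define a surrogate oracle that answers a sampling round using $f_{I(z,\sigma)}$ in place of $f$. Include its sampling randomness in the seed. The argument of Section B.3 applies unchanged, so an algorithm with $T\le k/2000$ surrogate rounds succeeds with probability less than $0.35$.

By Lemma B.1, a true sample and a surrogate sample can be coupled to coincide and lie in $A$ with probability at least $1-\eta$. The reported values and gradients then also coincide. The two runs differ with probability at most $TN\eta\le1/9$. The true success probability is therefore less than $1/2$. ∎

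### B.5 Proof for Corollary 4.8

Let $w^*$ minimize $F$, and put $V(w)=\beta(F(w^*+w)-F^*)$. For $\lambda\in(0,1)$, convexity gives $V(\lambda w)\le\lambda V(w)$. Hence
$$\int e^{-\lambda V}\le\lambda^{-d}\int e^{-V}.$$
Take $b=(\beta-1)/2$ and $\lambda=1/(1+b)$. Markov's inequality applied to $e^{(1-\lambda)V}$ gives
$$\pi_\beta\big(F-F^*>(1+b)d/\beta\big)\le\big((1+b)e^{-b}\big)^d.$$
This is at most $1/6$ for small $c$, since $d\ge\ell/c\ge1/c$. A sampler with total variation error $1/3$ thus returns an $\varepsilon$-MAP estimate with probability at least $1/2$, where $\varepsilon=(1-\theta)d$ and $\theta=(\beta-1)/(2\beta)$.

Take $F=f+\|\cdot\|^2/2$ and $G=\sqrt{\kappa d}$, so that $\rho\ge\sqrt\kappa$. Completing the square shows that the denoiser of $\pi$ at $(z,\sigma)$ equals
$$D_{\sigma'}\big(z/(1+\sigma^2)\big),\qquad\sigma'=\sigma/\sqrt{1+\sigma^2}\le\sigma.$$
One call under Assumption 4.2 therefore simulates it with the stated accuracy. Theorem 4.4 gives the result. ∎

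## C Convergence Analysis

We use three published results. In the first two, $\Phi$ is strictly convex and $M$-smooth, and the starting point is within distance $R$ of its minimizer.

**Inexact acceleration** (Schmidt et al., 2011). With gradient errors of norm at most $\zeta$, the gap after $m$ accelerated gradient steps is at most
$$\frac{2M}{(m+1)^2}\Big(R+\frac{m(m+1)\zeta}M\Big)^2.$$

**Ball acceleration** (Carmon et al., 2020). Let the initial gap be at most $\alpha_0$, the target gap be $\alpha$, and $\sigma\le R$. Suppose an oracle finds the minimizer of $\Phi$ over any ball of radius $\sigma$, to distance $c_0\sigma/(1+MR\sigma/\alpha)$, where $c_0$ is a universal constant. Then the target is reached with
$$O\big((R/\sigma)^{2/3}\log(\alpha_0/\alpha)\log(MR^2/\alpha)\big)$$
uses of this oracle.

**Centroid cuts** (Grünbaum, 1960). A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

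### C.1 Proof for Theorem 4.5

**Step 1: The annealing invariant.** We show that stage $j$ starts with $F(w_{j-1})-F^*\le2\varepsilon_j$. For $j=1$, this follows from $F(0)-F^*\le G^2/2$ or from Proposition 4.3.

Since $\varepsilon_j\le d$, Proposition 3.1(3) gives
$$-\varepsilon_j/32\le\Phi_j-F\le\varepsilon_j/4.$$
An $(\varepsilon_j/2)$-minimizer of $\Phi_j$ is therefore an $\varepsilon_j$-minimizer of $F$. This proves the invariant and the correctness of the algorithm. There are $O(\log(2\rho))$ stages, and each has $\varepsilon/2<\varepsilon_j\le G^2$.

In stage $j$, the initial gap in $\Phi_j$ is at most $3\varepsilon_j$. Since $\Phi_j$ is $1$-strongly convex, its minimizer $w^\circ$ lies in the ball $B$ of radius $R=\sqrt{6\varepsilon_j}$ about $w_{j-1}$. Its smoothness constant satisfies
$$M=1+\min\{L,\sigma_j^{-2},G/\sigma_j\}=O\big(\min\{\kappa,\ \rho^2d/\varepsilon,\ \rho^2\sqrt d\}\big).$$
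One call evaluates $\nabla\Phi_j$ with error at most $\zeta=\delta G$. For large $C$, we have $121\zeta\le R$.

**Step 2: Accelerated gradient.** Take $m+1=\lceil10\sqrt M\rceil$. The resulting gap is at most $(R+121\zeta)^2/50\le\varepsilon_j/2$. This costs $O(\sqrt M)$ calls.

**Step 3: Projected gradient and center of gravity.** For $w\in B$,
$$\|\nabla\Phi_j(w)\|=\|\nabla\Phi_j(w)-\nabla\Phi_j(w^\circ)\|\le2G+2R\le7G.$$
The approximate gradients $\hat g_i$ at query points $z_i\in B$ thus have norm at most $8G$. It suffices to find convex weights $\lambda_i$ such that
$$\sum_i\lambda_i\langle\hat g_i,z_i-w\rangle\le\varepsilon_j/4\qquad\text{for all }w\in B.\tag{7}$$
By convexity, the point $\sum_i\lambda_iz_i$ then has gap at most $\varepsilon_j/4+2R\zeta\le\varepsilon_j/2$. This is an accuracy certificate in the sense of Nemirovski et al. (2010), and it needs no function values.

For $m$ projected gradient steps of size $R/(8G\sqrt m)$, telescoping the squared distances bounds the left side of (7) by $8GR/\sqrt m$, with uniform weights. Hence $m=O(\rho^2)$ suffices.

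For the center-of-gravity method, start from $B$, query the centroid $z_i$, and keep the halfspace $\langle\hat g_i,w-z_i\rangle\le0$. If some $\hat g_i=0$, then (7) is immediate. Otherwise, suppose that some $w\in B$ satisfies $\langle\hat g_i,z_i-w\rangle>\varepsilon_j/4$ for every $i\le m$. Then the set
$$(1-\omega)w+\omega B,\qquad\omega=\frac{\varepsilon_j}{64GR},$$
survives all the cuts. This forces $\omega^d\le(1-1/e)^m$. After $O(d\log(2\rho))$ calls, no such $w$ exists, and the minimax theorem gives weights satisfying (7).

**Step 4: Ball acceleration.** All calls in a Euclidean ball of radius $\sigma_j$ fit into one round. Let $\bar w$ minimize $\Phi_j$ over such a ball. An inexact projected gradient step of size $1/M$ satisfies
$$\|w^+-\bar w\|\le(1-1/M)\|w-\bar w\|+\zeta/M.$$
After $m$ steps from the center, the distance to $\bar w$ is at most $e^{-m/M}\sigma_j+\zeta$.

We have $\sigma_j\le R$, $\sigma_j/G\ge1/(8\rho^2\sqrt d)$ and $M=O(\rho^2\sqrt d)$. The accuracy required for ball acceleration is therefore at least $G/\mathrm{poly}(d,\rho)$. For large $C$, one round of $\mathrm{poly}(d,\rho)$ calls attains it. Since $R/\sigma_j=O(\rho\sqrt d)$, the stage takes $\widetilde O(d^{1/3}\rho^{2/3})$ rounds.

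Choosing the cheapest solver and summing over the stages proves both bounds. ∎

### C.2 Proof for Corollary 4.6

Here $\ell=O(\log d)$, so Theorems 4.4 and 4.5 give the claim for rounds. For calls, it suffices to show $Q_1\lesssim d^{1/3}\rho^{2/3}$.

In the first two cases, $Q_1\lesssim\min\{\rho,d\}\le d^{1/3}\rho^{2/3}$. In the third, $\rho^2\le d^{1/3}\rho^{2/3}$. In the fourth, $d\le d^{1/3}\rho^{2/3}$.

In general,
$$Q_1\le\min\{d^{1/4}\rho,d\}\le(d^{1/4}\rho)^{2/3}d^{1/3}=d^{1/6}\cdot d^{1/3}\rho^{2/3}.$$
Since $Q_1$ is also at most each of the other four terms of $Q$, we have $Q_1\le d^{1/6}Q$. ∎
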